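# Limits of excitation allocation by graph covering in linear dynamic networks with fixed modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Excitation signals that make a fully measured linear dynamic network generically identifiable can be allocated by covering its graph with disjoint single-source subgraphs (SIMUGs). We determine how far this approach can be improved by letting the subgraphs overlap. We consider coverings by trees in which each unexcited node belongs to at most $t$ trees, and compare the number of signals they need with the minimum allowed by the vertex-disjoint path condition. If no node has more than two unknown incoming modules, $t=2$ closes the gap. With three, no fixed $t$ does: for $m\ge 6(t+1)$ unknown modules the worst-case excess is of order $m/t$. This order is attained on acyclic networks for which three signals suffice, and yet no signal can be removed from a smallest covering-based allocation. For acyclic networks of unrestricted in-degree and fixed $t$, the worst-case excess is asymptotically $m/(t+1)$. Finally, approximating the minimum number of SIMUGs within a factor $m^{1-\varepsilon}$ is NP-hard.

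## I. Introduction

Identification of the modules in a dynamic network [1] is only meaningful if the data determine them uniquely. This property, network identifiability [2], depends on where external signals enter and on which modules are known beforehand. When all nodes are measured, its generic version is guaranteed by a condition on vertex-disjoint paths, to be checked at every node separately [3], [4].

Graph coverings turn this test into a design method. In [5] the graph is divided into disjoint pseudotrees, each of which receives one signal. Dreef, Shi, Cheng, Donkers and Van den Hof [6] exploit fixed modules by using larger pieces, called single-source identifiable multi-rooted graphs (SIMUGs). Their algorithm merges SIMUGs, excites a root of each, and finally removes redundant signals. They note that the result need not be minimal.

A covering has the attraction that one small family of subgraphs serves all nodes at once. Its most visible restriction is that the subgraphs are disjoint. This leads to the question studied here: can a covering method reach the minimum number of signals if its subgraphs may overlap?

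We measure overlap by the largest number $t$ of trees that contain an unexcited node. For networks with $m$ parametrized modules, the worst-case number of superfluous signals of the best covering turns out to be as follows.

| Class of networks | Overlap | Worst-case excess |
|---|---|---|
| at most two unknown inputs per node | $t=1$ | $\lfloor m/2\rfloor-1$ |
| at most two unknown inputs per node | $t\ge2$ | $0$ |
| at most $d$ unknown inputs per node, $d\ge3$ | $1\le t\le m/6-1$ | $\Theta(m/t)$ |
| acyclic, any in-degree | $t$ fixed, $m\to\infty$ | $(1-o(1))\,m/(t+1)$ |

The central construction is an acyclic network with three sources in which every node with unknown inputs needs a tree of its own. All these trees must pass through one common node.

The closest earlier work outside identification concerns independent spanning trees. If every node of a digraph has two internally disjoint paths from a root, two spanning trees supply such paths [7]. The strongly divergent spanning trees of Georgiadis and Tarjan [8] do the same for pairs of nodes, and the second row of the table is a translation of their theorem. Huck [9] showed that three trees need not suffice when every node has three such paths, although they do suffice in acyclic graphs [10]. In our setting only prescribed triples of nodes need to have disjoint paths, and the required number of trees can be linear in the size of the graph. For the matching upper bound we use a theorem on committee selection [11]. To our knowledge the lower bounds, and the resulting trade-off between overlap and excitation, are new.

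Section II recalls the setting and Section III gives a motivating example. Overlapping coverings and the main theorem are presented in Section IV. The upper bounds are proved in Section V and the lower bounds in Section VI, after which an example is given.

*Nomenclature:* A path visits no node twice, and a single node is a path. A tree is a directed subgraph in which all nodes are reachable from a root, the root has no incoming edge, and every other node has exactly one. A forest is a union of vertex-disjoint trees. A sink is a node without outgoing edges.

## II. Preliminaries

### A. Dynamic network setup

As in [6], we consider network models

$$w=G(q)w+Rr+H(q)e .$$

All node signals $w$ are measured, $r$ collects the excitation signals and $e$ is white noise. The matrix $G$ has zero diagonal and stable, strictly proper entries, and $(I-G)^{-1}$ is stable. Each excitation signal enters one node, so that $R$ consists of columns of the identity matrix.

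In a model set, each nonzero entry of $G$ and $H$ is either fixed or parametrized. The model set is generically identifiable if almost every model in it is determined by $(I-G)^{-1}[H\ \ R]$.

**Assumption 1** ([4], [6]). The parametrized entries have independent parameters. Every parameter-free submatrix of $[G-I\ \ H\ \ R]$ attains its structural rank.

The networks constructed below have no noise sources. They satisfy the rank requirement if their fixed modules are unit delays with small generic gains.

### B. Graph representation

The graph $\mathcal G=(\mathcal V,\mathcal E_p\cup\mathcal E_f)$ has a node for each component of $w$ and $e$, and an edge for each nonzero entry of $G$ and $H$. The edges in $\mathcal E_p$ are parametrized and those in $\mathcal E_f$ are fixed. We write

$$\mathcal P_j=\{i:(i,j)\in\mathcal E_p\},\qquad m=|\mathcal E_p|,\qquad d=\max_j|\mathcal P_j| .$$

An *allocation* is a set of $w$-nodes that receive an excitation signal. Together with the noise nodes it forms the set $\mathcal U$ of *excited* nodes. A *linking* to a set $\mathcal P$ is a family of $|\mathcal P|$ vertex-disjoint paths that start in $\mathcal U$ and end in the nodes of $\mathcal P$.

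**Lemma 1** ([6, Lemma 1]). *Under Assumption 1, the model set is generically identifiable if there is a linking to $\mathcal P_j$ for every node $j$.*

We call this the *path condition*, and denote by $\rho(\mathcal G)$ the smallest size of an allocation that satisfies it.

An edge-disjoint SIMUG covering in the sense of [6] places all outgoing edges of a node in the same subgraph. It can therefore be described in terms of nodes.

**Definition 1** (SIMUG covering). A SIMUG covering is a partition of the non-sink nodes into classes such that

1. each class has a root from which all its nodes are reachable within the class;
2. no class contains two nodes of the same set $\mathcal P_j$.

The SIMUG of a class consists of the outgoing edges of its nodes. By [6, Theorem 1], exciting a root of each class gives generic identifiability under Assumption 1.

## III. Motivating example & Problem statement

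Consider nodes $0,1,\dots,n$ on a line, with fixed modules in both directions between neighbors. Add sinks $z_1,\dots,z_n$ with $\mathcal P_{z_k}=\{k-1,k\}$, so that $m=2n$.

Two signals, at $0$ and $n$, satisfy the path condition: node $k-1$ is reached from the left and node $k$ from the right. Hence $\rho=2$. However, no class of a SIMUG covering can contain two neighbors. All classes are single nodes, and the covering prescribes $n+1$ signals.

The two-signal solution still has a description by trees, namely $0\to1\to\dots\to n$ and $n\to\dots\to1\to0$. These trees share all their nodes, but the parts used for any one sink are disjoint. A small amount of overlap thus removes all conservatism in this example. Our problem is to determine how much overlap is needed in general, and how many signals are lost when less is allowed.

## IV. Graph covering

The following definition keeps only the disjointness that is needed to apply Lemma 1.

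**Definition 2** (Covering with overlap $t$). Let $\mathcal U$ be the set of excited nodes. A *tree covering* is a family of trees in $\mathcal G$ with roots in $\mathcal U$, together with an assignment of each parametrized edge $(i,j)$ to a tree containing $i$. The path from the root of that tree to $i$ is the *route* of $(i,j)$. Routes of different edges entering the same node are required to be vertex-disjoint. The covering has *overlap $t$* if each node outside $\mathcal U$ belongs to at most $t$ trees.

We denote by $\rho_t(\mathcal G)$ the smallest size of an allocation that admits a covering with overlap $t$. Exciting the tails of all parametrized edges shows that $\rho_t\le m$.

**Lemma 2.**

1. *A tree covering implies the path condition. Hence $\rho\le\rho_{t+1}\le\rho_t$.*
2. *A SIMUG covering with an excited root in each class yields a covering with overlap $1$.*
3. *In a covering with overlap $1$, every unexcited node $i\in\bigcup_j\mathcal P_j$ has an in-neighbor $h$ such that no $\mathcal P_j$ contains both $h$ and $i$.*

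*Proof.* 1) The routes of the edges entering $j$ form a linking to $\mathcal P_j$.

2) Take a spanning tree of each class from its excited root, and assign $(i,j)$ to the tree containing $i$. The trees are disjoint, and the nodes of $\mathcal P_j$ lie in different trees.

3) Node $i$ lies in exactly one tree and is not its root. Its predecessor $h$ in that tree lies on every route that ends in $i$. If $h,i\in\mathcal P_j$, the routes of $(h,j)$ and $(i,j)$ would meet. ∎

Definition 2 is deliberately permissive. One signal may feed any number of trees, trees may share edges, and fixed edges need not be covered. It includes the following ways of strengthening the covering result of [6].

- SIMUGs without parametrized edges can be left unexcited, as proposed in [6].
- Trees can be replaced by arbitrary rooted subgraphs, with the route of $(i,j)$ replaced by the set of all nodes that reach $i$ within its subgraph. Passing to spanning trees shows that this gives the same $\rho_t$.
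- The result of [6] can be applied in $t$ rounds with the same signals. Each round certifies the modules entering one group of nodes and treats all other modules as fixed. The trees of all rounds together have overlap $t$.

Let $\Delta_t(m,d)$ be the maximum of $\rho_t-\rho$ over all graphs with at most $m$ parametrized edges and $|\mathcal P_j|\le d$ for all $j$. Let $\Delta_t^{\rm ac}(m)$ be the corresponding maximum over acyclic graphs, without a bound on $|\mathcal P_j|$. In both cases the number of fixed modules is unrestricted.

**Theorem 1.** *Let $t\ge1$ and $m\ge2$.*

1. *$\Delta_1(m,2)=\lfloor m/2\rfloor-1$, and $\Delta_t(m,2)=0$ for $t\ge2$.*
2. *For every $d\ge3$,*
$$\Big\lfloor\frac{m}{3(t+1)}\Big\rfloor-1\ \le\ \Delta_t(m,d)\ \le\ \frac{16m}{t+1}.$$
3. *$\Delta_t^{\rm ac}(m)\le m/(t+1)$. For fixed $t$, the ratio of the two sides tends to $1$ as $m\to\infty$.*

The proof is completed in Section VI-B.

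## V. Allocation algorithms

### A. Introduction

For the upper bounds we start from any allocation that satisfies the path condition, and construct a covering while adding few signals. We will use the following observation. Let $\mathcal W$ be the set of nodes reachable from $\mathcal U$. The paths of a linking can be shortened so that they meet $\mathcal U$ only in their first nodes. They can then be extended, one edge at a time, to a forest that spans $\mathcal W$ and has root set $\mathcal U$.

### B. Two unknown inputs per node

Part 1 of the next lemma follows from the strongly divergent spanning trees of [8], after joining a new root to $\mathcal U$. We give a direct proof based on the averaging idea of [12], [13].

**Lemma 3.** *Let $d\le2$ and let $\mathcal U$ satisfy the path condition.*

1. *There is a covering with overlap $2$ for the same set $\mathcal U$.*
2. *If $n\ge1$ nodes have $|\mathcal P_j|=2$, then at most $n-1$ additional signals give a covering with overlap $1$. If there are no such nodes, no additional signal is needed.*

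*Proof.* 1) Give the nodes $u\in\mathcal U$ distinct real values $x_u$. For each $i\in\mathcal W\setminus\mathcal U$, choose weights $\alpha_{ik}\ge0$ with sum one on its in-neighbors $k\in\mathcal W$, and impose

$$x_i=\sum_k\alpha_{ik}x_k. \tag{1}$$

If all of $\mathcal W$ is reachable from $\mathcal U$ along edges of positive weight, these are the equations of an absorbing Markov chain. They then have a unique solution, which is rational in the weights.

Let $\mathcal P_j=\{a,b\}$, and extend a linking to $\mathcal P_j$ to a spanning forest. With weight one on the edges of this forest, each node takes the value of its root, so $x_a\ne x_b$. The rational function $x_a-x_b$ is therefore not identically zero. We can thus fix strictly positive weights for which $x_a\neq x_b$ holds for all these pairs simultaneously.

Call an edge $(k,i)$ in $\mathcal W$ *rising* if $x_k\le x_i$. We claim that all of $\mathcal W$ is reachable from $\mathcal U$ along rising edges. Otherwise, let $X$ consist of the nodes of smallest value among those that are not. If $i\in X$ and $(k,i)$ is rising, then $k$ is not reachable along rising edges either, so $k\in X$ and $x_k=x_i$. Hence no in-neighbor of $i$ in $\mathcal W$ has a smaller value. By (1) they all have the value $x_i$, and so they all lie in $X$. But then no path from $\mathcal U$ enters $X$, contradicting $X\subseteq\mathcal W$.

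Consequently $\mathcal W$ has a spanning forest of rising edges with root set $\mathcal U$. By symmetry it also has one of *falling* edges, for which $x_k\ge x_i$. If $\mathcal P_j=\{a,b\}$ and $x_a<x_b$, assign $(a,j)$ to the rising forest and $(b,j)$ to the falling forest. All values on the first route are at most $x_a$, and all values on the second are at least $x_b$. The routes are therefore disjoint. If $|\mathcal P_j|=1$, use either forest.

2) Take a spanning forest of $\mathcal W$ with root set $\mathcal U$ that contains a linking to one of the $n$ pairs, if there is one. Consider the other pairs in turn. If both nodes of a pair lie in the same tree, choose one that is not an ancestor of the other, delete its incoming tree edge and excite it. This separates the pair, and pairs separated earlier remain so. ∎

The construction in part 1 amounts to solving (1) once with random weights and performing two graph searches.

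### C. Cutting procedure

For larger $d$ we use every path of every linking as a separate tree, and shorten these paths by exciting additional nodes.

Let $Q$ be a path that starts in $\mathcal U$, and let $S\subseteq\mathcal V$. We write $I(Q,S)$ for the set of nodes of $Q$ that come strictly after its last node in $\mathcal U\cup S$. For fixed $Q$ these sets are nested, and they shrink when $S$ grows.

One may regard $Q$ as a voter who prefers nodes closer to its end. The general case of the next lemma is then a form of the approximately stable committee theorem of Jiang, Munagala and Wang [11], which builds on [14]. We include their argument in the form needed here.

**Lemma 4.** *Let $Q_1,\dots,Q_m$ be paths starting in $\mathcal U$, and let $t\ge0$ be an integer. There is a set $S$ with $|S|\le16m/(t+1)$ such that each node lies in at most $t$ of the sets $I(Q_l,S)$. If $\mathcal G$ is acyclic, one can achieve $|S|\le m/(t+1)$.*

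*Proof.* ***Acyclic case:*** Start with $S=\emptyset$ and visit the nodes in reverse topological order. Add a node $v$ to $S$ if it lies in at least $t+1$ of the current sets $I(Q_l,S)$, and charge it to the corresponding paths. Afterwards their sets contain only nodes visited before $v$, so these paths are never charged again. Hence $(t+1)|S|\le m$. Once visited, a node lies in at most $t$ sets.

***General case:*** We first prove the following claim. For any $m'\ge1$ of the paths and any real $\kappa>0$, there are a set $S$ with $|S|\le\kappa$ and a subfamily of at least $3m'/4$ paths such that each node lies in fewer than $4m'/\kappa$ of the sets $I(Q,S)$ of that subfamily.

Put $k=\lfloor\kappa\rfloor$. Draw $v,v_1,\dots,v_k$ independently from an arbitrary distribution on $\mathcal V$. At most one of these $k+1$ draws lies on $Q$ strictly after all other draws that lie on $Q$. By symmetry,

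$$\Pr\big[v\in I(Q,\{v_1,\dots,v_k\})\big]\le\frac1{k+1}.$$

Apply the minimax theorem to the finite game in which one player chooses a node and the other a set of at most $k$ nodes. It gives a random set $S'$, with $|S'|\le k$, such that

$$\sum_Q\Pr\big[v\in I(Q,S')\big]\le\frac{m'}{k+1}\qquad\text{for every }v\in\mathcal V. \tag{2}$$

Call a set $S$ *good for* $Q$ if $\Pr[I(Q,S')\supseteq I(Q,S)]\ge1/4$. The outcomes of $S'$ that are not good for $Q$ have total probability less than $1/4$, since their sets $I(Q,\cdot)$ all contain the smallest one among them. Hence some outcome $S$ is good for at least $3m'/4$ paths. If $S$ is good for $Q$ and $v\in I(Q,S)$, then $Q$ contributes at least $1/4$ to (2). For each $v$ there are therefore at most $4m'/(k+1)<4m'/\kappa$ such paths. This proves the claim.

Apply the claim in rounds $i=0,1,\dots$ to the paths not yet selected, with $\kappa_i=2^{-i}\,8m/(t+1)$, until none remains. At most $4^{-i}m$ paths enter round $i$. Let $S$ be the union of the sets obtained. Then $|S|\le\sum_i\kappa_i\le16m/(t+1)$, and each node lies in fewer than

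$$\sum_{i\ge0}\frac{4\cdot4^{-i}m}{\kappa_i}=\frac{t+1}{2}\sum_{i\ge0}2^{-i}=t+1$$

of the sets $I(Q_l,S)$. ∎

**Theorem 2.** *For every graph and every $t\ge1$, we have $\rho_t\le\rho+16m/(t+1)$. For acyclic graphs the constant $16$ can be replaced by $1$.*

*Proof.* Take a smallest allocation satisfying the path condition, and a linking to each $\mathcal P_j$. Together these linkings consist of $m$ paths. Excite the set $S$ given by Lemma 4, and shorten each path so that it starts at its last excited node. Use each shortened path as a tree. Paths of the same linking remain disjoint, and each unexcited node lies on at most $t$ paths. ∎

## VI. Lower bounds for allocating excitation signals

### A. Three unknown inputs per node

Fix $t\ge1$. Start with three nodes $y_0,a_0,b_0$ and a fixed edge $a_0\to y_0$. A *block* consists of nodes $a_k,b_k,y_k$ for $k=1,\dots,t$, and sinks $z_1,\dots,z_{t+1}$. Its fixed edges are

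$$y_{k-1},\,a_0\ \to\ a_k,\qquad y_{k-1},\,b_{k-1}\ \to\ b_k,\qquad a_k,\,b_k\ \to\ y_k. \tag{3}$$

Its parametrized edges are given by

$$\mathcal P_{z_k}=\{y_k,a_k,b_{k-1}\}\quad(1\le k\le t),\qquad \mathcal P_{z_{t+1}}=\{y_t,a_0,b_t\}. \tag{4}$$

Consider the paths

$$\begin{aligned}
Q_k&=(y_0,a_1,y_1,\dots,a_{k-1},y_{k-1},b_k,y_k),\qquad 1\le k\le t,\\
Q_{t+1}&=(y_0,a_1,y_1,\dots,a_t,y_t),
\end{aligned}$$

where $Q_1=(y_0,b_1,y_1)$. If $y_0,a_0,b_0$ are excited, the sinks have the following linkings:

$$\begin{aligned}
z_k:&\quad Q_k,\quad (a_0,a_k),\quad (b_0,\dots,b_{k-1}),\qquad 1\le k\le t,\\
z_{t+1}:&\quad Q_{t+1},\quad (a_0),\quad (b_0,\dots,b_t).
\end{aligned}\tag{5}$$

The next lemma shows that the paths $Q_k$ are forced, and that no two of them fit in one tree.

**Lemma 5.** *If none of the nodes $a_k,b_k,y_k$, $1\le k\le t$, is excited, then $y_1$ belongs to at least $t+1$ trees of every tree covering.*

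*Proof.* Put $C_k=\{y_k,a_0,b_k\}$ for $0\le k\le t$, and let $k\ge1$. An unexcited node on a path of a linking has a predecessor on that path.

***Linkings to $C_k$:*** The predecessor of $y_k$ is $a_k$, because $b_k$ ends another path. The predecessor of $a_k$ is $y_{k-1}$, because $a_0$ ends another path. Since $y_{k-1}$ is now occupied, the predecessor of $b_k$ is $b_{k-1}$. Deleting $a_k,b_k,y_k$ leaves a linking to $C_{k-1}$.

***Linkings to $\mathcal P_{z_k}$:*** The predecessor of $y_k$ is $b_k$, because $a_k$ ends another path. The predecessor of $b_k$ is $y_{k-1}$, because $b_{k-1}$ ends another path. The predecessor of $a_k$ is then $a_0$. Deleting $a_k,b_k,y_k$ again leaves a linking to $C_{k-1}$.

Since $\mathcal P_{z_{t+1}}=C_t$, induction shows that for each $k=1,\dots,t+1$ one of the routes for $z_k$ contains $Q_k$. If $k<l$, then $Q_k$ enters $y_k$ from $b_k$, whereas $Q_l$ enters $y_k$ from $a_k$. A tree has at most one edge entering $y_k$. The $t+1$ routes therefore belong to different trees, and all of them contain $y_1$. ∎

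Let $\mathcal G_{t,N}$ consist of $N$ blocks attached to the same nodes $y_0,a_0,b_0$. This graph is acyclic, has $N(4t+1)+3$ nodes, and has $d=3$ and $m=3N(t+1)$.

**Theorem 3.** *For all $t\ge1$ and $N\ge2$,*

$$\rho(\mathcal G_{t,N})=3,\qquad \rho_t(\mathcal G_{t,N})=N+2 .$$

*Moreover, if an allocation of size $N+2$ admits a covering with overlap $t$, then removing any one of its signals violates the path condition.*

*Proof.* By (5) three signals suffice, and fewer do not since $d=3$.

Consider an allocation that admits a covering with overlap $t$. Let $s$ of the three shared nodes be excited, and let $n_i$ be the number of excited non-sink nodes in block $i$. Lemma 5 gives $n_i\ge1$. A linking for a sink of block $i$ can only start in shared nodes or in non-sink nodes of that block, so $s+n_i\ge3$. The allocation thus has at least $s+N\max\{1,3-s\}$ signals. For $s=3,2,1,0$ this equals

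$$N+3,\qquad N+2,\qquad 2N+1,\qquad 3N,$$

respectively. Hence $\rho_t\ge N+2$. Equality requires $s=2$, all $n_i=1$, and no excited sinks. Removing any signal from such an allocation leaves a block with $s+n_i=2$, which violates the path condition.

It remains to attain $N+2$. Excite $a_0$, $b_0$, and the node $y_1$ of each block. For each block use the following trees:

- the star with edges $a_0\to a_k$, $1\le k\le t$;
- the path $(b_0,\dots,b_t)$;
- the paths $Q_1,\dots,Q_{t+1}$, each shortened to start at $y_1$.

The routes are those in (5), with $Q_k$ shortened, so they are disjoint for each sink. The nodes $a_1$ and $b_1$ lie in one tree each, and $y_0$ lies in none. For $2\le k\le t$, the nodes $y_k$ and $a_k$ lie in $t+2-k\le t$ trees, and $b_k$ lies in $2\le t$ trees. The covering therefore has overlap $t$. ∎

For $t=1$ the value $N+2$ is attained by a SIMUG covering. Its classes are $\{a_0,y_0\}$ together with all nodes $a_1$, then $\{b_0\}$ together with all nodes $b_1$, and finally the single nodes $y_1$. Suppose that the merging step of [6] were replaced by an exact minimization of the number of SIMUGs. On this network of $5N+3$ nodes it would allocate $N+2$ signals where three suffice, and the final removal step would remove none. This statement concerns smallest coverings. A larger covering, followed by a fortunate order of removals, may do better.

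The bound $\rho_t\ge N$ uses only the edges that enter the nodes of the blocks. It persists, with $\rho=3$, if the graph is made strongly connected by fixed edges from the sinks to the shared nodes. It also persists if all edges of $\mathcal G_{t,N}$ are parametrized, as in [5]. Indeed, each in-neighbor pair in (3) lies on two different paths of one linking in (5), so that again $\rho=3$.

### B. The sharp constant for acyclic networks

When $d$ is large, the constant $1$ in Theorem 2 cannot be improved. We force an incoming edge by occupying all other in-neighbors, a device familiar from fault-tolerant reachability [15]. The subset structure that makes this economical also appears in coded caching [16].

**Theorem 4.** *For all $n>t\ge1$ there is an acyclic graph with $m=n\binom nt$ and*

$$\rho=\binom nt,\qquad \rho_t-\rho=\binom n{t+1}=\Big(1-\frac tn\Big)\frac m{t+1}.$$

*A covering with overlap $t$ exists only if all its non-sink nodes are excited.*

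*Proof.* The nodes are the subsets of $\{1,\dots,n\}$ of size $t$ or $t+1$, together with sinks $z_1,\dots,z_n$. There is a fixed edge $B\to A$ whenever $B\subset A$, $|B|=t$ and $|A|=t+1$. The set $\mathcal P_{z_i}$ consists of all subsets that contain $i$. Thus

$$m=t\binom nt+(t+1)\binom n{t+1}=n\binom nt .$$

Each $t$-set belongs to some $\mathcal P_{z_i}$ and has no incoming edge, so it must be excited. These signals suffice. For $z_i$, use the single-node path for each $t$-set containing $i$, and the edge $A\setminus\{i\}\to A$ for each $(t+1)$-set $A$ containing $i$. These paths are disjoint, so $\rho=\binom nt$.

Suppose that a $(t+1)$-set $A$ is unexcited, and let $i\in A$. All in-neighbors of $A$ except $A\setminus\{i\}$ belong to $\mathcal P_{z_i}$. The route of $(A,z_i)$ must therefore enter $A$ from $A\setminus\{i\}$. The $t+1$ choices of $i$ give $t+1$ different incoming edges, and hence $t+1$ different trees. So overlap $t$ requires all subsets to be excited. If they are, single-node trees form a covering. ∎

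*Proof of Theorem 1.* The upper bounds are Lemma 3 and Theorem 2.

For the lower bound in part 1, take the network of Section III with $n=\lfloor m/2\rfloor$. It has $\rho=2$, and $\rho_1=n+1$ by part 3 of Lemma 2.

For part 2, apply Theorem 3 with $N=\lfloor m/(3(t+1))\rfloor$. If $N\le1$, the bound follows from $\rho_t\ge\rho$.

For part 3, apply Theorem 4 with the largest $n$ such that $n\binom nt\le m$. For fixed $t$, the ratio of consecutive values of $n\binom nt$ tends to $1$, which gives the limit. ∎

### C. Complexity of finding a smallest covering

The preceding bounds apply to the best covering. Even when that covering uses only $\rho$ signals, it can be hard to find one of comparable size.

**Theorem 5.** *Fix $t\ge1$ and $0<\varepsilon<1$. Among acyclic graphs with $d=\rho=t+1$, it is NP-hard to distinguish $\rho_t=t+1$ from $\rho_t\ge m^{1-\varepsilon}$. It is also NP-hard to approximate the minimum number of SIMUGs in a covering within a factor $m^{1-\varepsilon}$, even for acyclic graphs with $d=2$.*

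*Proof.* We reduce from the NP-complete set splitting problem [17]. Given a nonempty family $\mathcal F$ of nonempty subsets of a finite set $X$, it asks for a coloring $X\to\{0,1\}$ under which each $f\in\mathcal F$ contains both colors.

Take shared nodes $U=\{u_0,\dots,u_t\}$. A block now consists of the following nodes:

- a node for each $x\in X$, with fixed edges from all nodes of $U$;
- nodes $f^0,f^1$ for each $f\in\mathcal F$, with fixed edges from all $x\in f$;
- for each $x\in X$ and $2\le k\le t$, a sink with $\mathcal P=\{x\}\cup(U\setminus\{u_k\})$;
- for each $f\in\mathcal F$ and $k\in\{0,1\}$, a sink with $\mathcal P=\{f^k\}\cup(U\setminus\{u_k\})$.

Let $m_0$ be the number of parametrized edges of a block, and use $N=m_0^{\lceil1/\varepsilon\rceil}$ blocks. The graph has polynomial size, and $m=Nm_0$ gives $N\ge m^{1-\varepsilon}$. The allocation $U$ satisfies the path condition, so $\rho=d=t+1$.

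Suppose that a splitting exists. For $k\ge2$, take the tree that joins $u_k$ to all nodes $x$. For $k\in\{0,1\}$, join $u_k$ to the nodes $x$ of color $k$, and attach each $f^k$ to one such $x\in f$ in its block. These trees supply all routes. Each $x$ lies in $t$ of them and each $f^k$ in one, so $\rho_t=t+1$.

Conversely, suppose that a covering with overlap $t$ leaves some block unexcited. For $2\le k\le t$, the route to $x$ for the corresponding sink enters $x$ from $u_k$, since the other nodes of $U$ end other routes. For the same reason, the route to $f^k$ has the form $(u_k,x,f^k)$ with $x\in f$. Each $x$ already lies in $t-1$ trees that enter it from $u_2,\dots,u_t$. It cannot therefore be entered from both $u_0$ and $u_1$. Give $x$ color $1$ if it is entered from $u_1$, and color $0$ otherwise. This is a splitting. If no splitting exists, every block thus needs a signal, and $\rho_t\ge N$.

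For $t=1$, the two trees obtained from a splitting partition the non-sink nodes and form a SIMUG covering. Without a splitting, every SIMUG covering has at least $\rho_1\ge N$ classes by Lemma 2. Since $\varepsilon$ is arbitrary, the second statement follows. ∎

## VII. Example

Although overlap cannot remove the worst case for $d=3$, it can be very effective on particular networks. Consider a ring of nodes $1,\dots,L$, with $L\ge6$ even, in which all modules are parametrized and

$$\mathcal P_j=\{j-2,\ j-1,\ j+1\}\pmod L .$$

Node $i$ occurs together with its in-neighbors $i-2$, $i-1$ and $i+1$ in $\mathcal P_{i-1}$, $\mathcal P_{i+1}$ and $\mathcal P_{i+2}$, respectively. By Lemma 2, $\rho_1=L$, so a disjoint covering prescribes a signal at every node.

Now excite only the nodes $1$, $2$ and $L$, and take the trees

$$\begin{aligned}
\mathcal T_1&:\ 1\to3\to\dots\to L-1,\\
\mathcal T_2&:\ 2\to4\to\dots\to L-2\ \text{ and }\ 2\to3,\\
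\mathcal T_L&:\ L\to L-1\to\dots\to4 .
\end{aligned}$$

For $3\le j\le L-1$, reach $j-2$ and $j-1$ in $\mathcal T_1$ or $\mathcal T_2$ according to their parity, and reach $j+1$ in $\mathcal T_L$. For the remaining nodes use the following assignment.

| $j$ | $\mathcal P_j$ | Trees |
|---|---|---|
| $L$ | $L-2,\ L-1,\ 1$ | $\mathcal T_2,\ \mathcal T_L,\ \mathcal T_1$ |
| $1$ | $L-1,\ L,\ 2$ | $\mathcal T_1,\ \mathcal T_L,\ \mathcal T_2$ |
| $2$ | $L,\ 1,\ 3$ | $\mathcal T_L,\ \mathcal T_1,\ \mathcal T_2$ |

In each case the three routes are disjoint, and every unexcited node lies in two trees. Hence $\rho_2=\rho=3$.

## VIII. Conclusion

We have quantified the conservatism of allocating excitation signals by single-source coverings, relative to the path condition. With at most two unknown inputs per node, an overlap of two removes it. From three unknown inputs onwards, overlap $t\le m/6-1$ leaves a worst-case excess of order $m/t$, even on acyclic networks that need only three signals. An exact tree covering method must therefore allow a number of trees per node that is linear in $m$, the same order as listing a separate linking for every node. The asymptotic constant has been determined for acyclic networks of unrestricted in-degree. It remains open for fixed $d\ge3$ with $t\ge2$, and for networks with loops.
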